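# An exactly optimal test of stationarity against unit roots

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the best sequential test of the null hypothesis that a time series is strictly stationary, with no moment, mixing or ergodicity condition. The test rejects when the proportion of observations in a set $A$ of possible initial values falls to the nominal level $\alpha$. It has level $\alpha$ in finite samples and power one against every unit-root process started in $A$. Our main result is an optimality theorem of the Wald–Wolfowitz type. On average over initial values in $A$, the test minimizes the expectation of every nondecreasing concave function of the sample size among all level-$\alpha$ tests. This holds exactly, and for all stationary laws of the increments at once. For linear increments with long-run variance $\sigma^2$, the minimax expected sample size is asymptotic to $|A|^2/(2\sigma^2\alpha^2)$ as $\alpha\to0$. We also compare the test with the fixed-sample power envelope, prove a complete class theorem for null hypotheses that bound the second moment, and give a version that needs no choice of $A$.

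## 1 Introduction

Whether a time series keeps returning to a fixed range or wanders without bound is one of the first questions in its analysis. Dickey & Fuller (1979) and their successors take a unit root as the null hypothesis, and the best attainable local power in Gaussian autoregressions is known (Elliott et al., 1996). Evidence in favour of a unit root requires the hypotheses to be reversed, as in the KPSS test (Kwiatkowski et al., 1992). The size of that test deteriorates under strong autocorrelation (Müller, 2005).

Chang et al. (2022) sought accurate size and power one under a nonparametric stationary null. They used the divergence of the sample autocovariances under a unit root, and calibrated one half of the sample by the other. Their size guarantee is asymptotic and needs moment and mixing conditions. Trapani (2021) used the decay of a smoothed occupation frequency to obtain an asymptotic test in random coefficient autoregressions. Neither result says how much power is attainable when stationarity is all that the null hypothesis asserts.

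One might expect the answer to be none. Stationary and unit-root processes are nearly observationally equivalent (Cochrane, 1991; Blough, 1992; Faust, 1996). Müller (2008) proved that they cannot be consistently discriminated when they are defined through a functional central limit theorem. Indeed, no location-invariant test of stationarity has power above its size against an $I(1)$ process; see §2.4. What remains usable is that a unit-root process leaves the region in which it started.

We determine exactly how well this information can be used. One explicit stopping rule is optimal against every law of the increments, at every level and for every nondecreasing concave cost of sampling. A competitor gains nothing by knowing the law of the increments. Nor does it gain by controlling its size only over bounded, finitely dependent processes. The statement resembles the theorem of Wald & Wolfowitz (1948), although both hypotheses are now nonparametric. Power-one tests (Robbins, 1970) have recently received a general theory for independent, identically distributed data (Ramdas, 2026; Degenne & Serré, 2026). To our knowledge, no optimal test of the stationary null was known.

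Several ingredients have earlier sources. The level of the test is a form of the maximal ergodic theorem, and of the ballot theorem for stationary sequences (Kallenberg, 1999). Shen & Wirjanto (2015, Theorem 4.1) bounded the long-run proportion of moving windows that a stationarity test can reject. Our Lemma 1 is a finite, sequential version of their bound. The stopping rule has the form of the extra-head rule of Liggett (2002) and Holroyd & Peres (2005). The closest result is that of Mörters & Redl (2016), who showed that this rule minimizes concave moments among Skorokhod embeddings for two-sided recurrent Markov chains. Their theorem suggested our criterion. Here the competitors are arbitrary tests, and no Markov property or recurrence is assumed.

## 2 Main results

### 2.1 An optimal power-one test

Throughout, stationary means strictly stationary, and $\nabla Y_t=Y_t-Y_{t-1}$. Call $\{Y_t\}_{t\ge1}$ a *unit-root process* if, for some $d\ge1$, the sequence $\{\nabla^dY_t\}$ is stationary and ergodic and is not distributed as the $d$th difference of a stationary process. This includes the usual model
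$$\nabla^dY_t=\mu_d+\sum_{j\ge0}\psi_j\epsilon_{t-j}$$
with summable coefficients and independent, identically distributed innovations of mean zero and finite positive variance, whenever $\mu_d\ne0$ or $\sum_j\psi_j\neq0$. The reason is that the partial sums of $\nabla^dY_t$ are then not tight. We test
$$H_0:\{Y_t\}\text{ is stationary}\quad\text{versus}\quad H_1:\{Y_t\}\text{ is a unit-root process}.$$

A *test* is a stopping time $\tau\in\{1,2,\ldots,\infty\}$, possibly with independent randomization, at which $H_0$ is rejected. It has *level* $\alpha\in(0,1)$ if $\mathrm{pr}(\tau<\infty)\le\alpha$ under every stationary process. A test based on $n$ observations is the special case $\tau\in\{n,\infty\}$.

Let $A$ be a bounded Borel set with Lebesgue measure $|A|>0$, fixed before the data are seen. Put $N_n=\sum_{t=1}^n1_A(Y_t)$, and let $U$ be uniform on $(0,1)$ and independent of the data. Define
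$$\tau_A=\inf\{n\ge1:N_n-1+U\le\alpha n\}\quad\text{if }Y_1\in A,\qquad \tau_A=\infty\quad\text{otherwise}.\tag{1}$$

**Proposition 1.** (i) *Under $H_0$, $\mathrm{pr}(\tau_A<\infty)=E\min(\alpha,\lim_n N_n/n)\le\alpha$. In particular, this probability equals $\alpha$ for every ergodic process with $\mathrm{pr}(Y_1\in A)\ge\alpha$.*

(ii) *Under $H_1$, $N_n/n\to0$ almost surely. Hence $\tau_A<\infty$ almost surely on $\{Y_1\in A\}$.*

To compare tests, fix any stationary law for the increments $X_t=\nabla Y_t$. Let $P_y$ be the law of the series with these increments and with $Y_1=y$. As in Müller & Elliott (2003), we average over the initial value. We use uniform weights:
$$Q=|A|^{-1}\int_AP_y\,\mathrm dy .$$

**Theorem 1.** *Let $\tau$ be any test of level $\alpha$. For every stationary law of the increments and every $L\ge1$,*
$$\sum_{n=1}^LQ(\tau\le n)\le\sum_{n=1}^LQ(\tau_A\le n).\tag{2}$$
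*Consequently, for every nondecreasing concave $h:[0,\infty)\to\mathbb R$, extended to $\infty$ by its limit,*
$$E_Qh(\tau_A)\le E_Qh(\tau).\tag{3}$$
*If equality holds in* (2) *for all $L$, then $\tau$ and $\tau_A$ have the same conditional law given the data, $Q$-almost surely. These conclusions hold even if $\tau$ has level $\alpha$ only over finite-valued, finitely dependent stationary processes.*

Thus $\tau_A$ has the smallest expected sample size. It is also uniformly most powerful when sampling ends at an independent random time with a nonincreasing probability mass function, since such laws are mixtures of uniform laws on $\{1,\ldots,L\}$.

The theorem extends to integration order $d\ge2$. Take $A\subset\mathbb R^d$ and apply (1) to the vectors $(Y_t,\ldots,Y_{t+d-1})$. Suppose that the first vector is uniform on $A$ and independent of the stationary sequence $\{\nabla^dY_t\}$. Then (2) and (3) hold for every level-$\alpha$ test $\tau$ based on $\{Y_t\}$. Our rule uses $\tau_A+d-1$ observations, so it is optimal to within $d-1$ observations.

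Strict stationarity cannot be replaced by covariance stationarity if the level is to hold uniformly. Any law of $(Y_1,\ldots,Y_n)$ with finite variances can be given mean zero and covariance matrix $vI$, with $v$ large, by mixing in an arbitrarily small Gaussian component. No test of that larger null has power above its level against such a law.

### 2.2 The minimal expected sample size

Theorem 1 reduces an optimization over all tests to a calculation for one. We carry it out for linear increments.

**Condition 1.** $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$, where $\sum_jj|\psi_j|<\infty$ and $\bar\psi=\sum_j\psi_j\ne0$. The $\epsilon_t$ are independent and identically distributed with mean zero and variance $\sigma_\epsilon^2<\infty$, and $|E\exp(\mathrm iu\epsilon_t)|<1$ for $u\neq0$.

Write $\sigma=|\bar\psi|\sigma_\epsilon$, and let $Z$ be standard normal and independent of $U$.

**Theorem 2.** *Let Condition 1 hold and let $A$ be an interval. As $\alpha\to0$:*

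(i) *$(\alpha\sigma/|A|)^2\tau_A\to UZ^2$ in distribution under $Q$;*

(ii) *with the infima taken over all tests of level $\alpha$,*
$$\inf_\tau E_Q\tau\ \sim\ \inf_\tau\sup_{y\in A}E_y\tau\ \sim\ \sup_{y\in A}E_y\tau_A\ \sim\ \frac{|A|^2}{2\sigma^2\alpha^2}.$$

The uniform weights are therefore asymptotically least favourable. The test is asymptotically minimax, including the constant, although it never estimates $\sigma$.

### 2.3 Tests with a fixed sample size

Let $\pi_n$ be the supremum of the power under $Q$ of level-$\alpha$ tests based on $n$ observations. These tests may depend on the law of the increments.

**Condition 2.** The set $A$ is an interval. The $X_t$ are independent and identically distributed with mean zero, and have a density bounded away from zero on $A-A$.

**Theorem 3.** (i) *For every stationary law of the increments and all $L\ge n\ge1$,*
$$Q(\tau_A\le n)\ge\pi_n/2,\qquad Q(\tau_A\le L)\ge\{1-(n-1)/L\}\pi_n .$$

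(ii) *Under Condition 2, the limit $\Lambda(\alpha)=-\lim_n n^{-1}\log Q(Y_n\in A,\,N_n\ge\alpha n)$ exists in $(0,\infty)$, and*
$$\lim_{n\to\infty}n^{-1}\log(1-\pi_n)=\lim_{n\to\infty}n^{-1}\log Q(\tau_A>n)=-\Lambda(\alpha).$$

Part (ii) is a Chernoff–Stein lemma for the stationary null. The best type II error exponent is a large-deviation rate for occupation times, and $\tau_A$ attains it.

### 2.4 Tests based on sample autocovariances

The statistic of Chang et al. (2022), like the KPSS statistic, is unchanged when a constant is added to the series. The next result explains why (1) gives up this invariance. It is a version of near observational equivalence.

**Proposition 2.** *A location-invariant test of level $\alpha$ rejects with probability at most $\alpha$ under every process with stationary increments.*

Sample second moments become useful once the null hypothesis bounds their population value. Given $\mu$ and $V>0$, let $H_0(\mu,V)$ state that $\{Y_t\}$ is stationary with $E(Y_1-\mu)^2\le V$. For $\lambda\in[0,\alpha]$, define $\tau_{A,\lambda}$ as in (1), but with the stopping inequality
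$$\frac{N_n-1+U}{n}\le\alpha-\lambda+\frac{\lambda}{nV}\sum_{t=1}^n(Y_t-\mu)^2 .$$
Let $\hat\gamma_L(0)=L^{-1}\sum_{t\le L}(Y_t-\bar Y_L)^2$, where $\bar Y_L$ is the mean of the first $L$ observations.

**Theorem 4.** *Each $\tau_{A,\lambda}$ has level $\alpha$ under $H_0(\mu,V)$. For any test $\tau$ of level $\alpha$ under $H_0(\mu,V)$, there is a $\lambda\in[0,\alpha]$ with the following properties.*

(i) *For every $A$ and every stationary law of the increments,* (2) *and* (3) *hold with $\tau_{A,\lambda}$ in place of $\tau_A$.*

(ii) *If $\tau$ is location-invariant, then for every process with stationary increments and every $L$,*
$$\frac1L\sum_{n=1}^L\mathrm{pr}(\tau\le n)\le E\min\{1,\ \alpha-\lambda+\lambda\hat\gamma_L(0)/V\}.$$

By (i), a one-parameter family is an essentially complete class, and autocovariances at nonzero lags add nothing to it. The bound in (ii) is the power of a randomized level-$\alpha$ test that uses only the sample variance.

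### 2.5 Avoiding the choice of $A$

If no range for $Y_1$ is available, the level can be shared among dyadic ranges. Put
$$J(y)=\lfloor\log_2(1+|y|)\rfloor,\qquad k_\alpha=\lfloor\log_2(1/\alpha)\rfloor,\qquad w_i=\frac1{3(1+|i|)^2},$$
and define
$$\kappa_j(y)=\tfrac12\alpha\{w_j+w_{J(y)-j-k_\alpha}\}.$$
With $j=J(Y_1)$, let $\tau^\circ$ be the first $n$ at which
$$\#\{t\le n:J(Y_t)=j\}-1+U\le\sum_{t=1}^n\kappa_j(Y_t).\tag{4}$$

**Theorem 5.** *The test $\tau^\circ$ has level $\alpha$. It is almost surely finite under every unit-root process, whatever the initial values. Under Condition 1 there is a constant $C$, depending only on the law of the increments, such that for all $y\in\mathbb R$, $\alpha\in(0,1)$ and $K\ge2$,*
$$P_y\{\tau^\circ>\lceil K^2(1+|y|)^2/\alpha^2\rceil\}\le C(\log K)^2/K .$$

Thus $\tau^\circ$ attains, in probability, the order of sample size in Theorem 2. There is no logarithmic loss in $\alpha$ or $y$.

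### 2.6 Implementation of the test

**Algorithm 1.** Occupation test of stationarity.

- Input: the series $\{Y_t\}_{t=1}^n$, a level $\alpha$ and a set $A$.
- Step 1. If $Y_1\notin A$, set $p_n=1$ and go to Step 4.
- Step 2. Draw $U$ and compute $N_1,\ldots,N_n$.
- Step 3. Set $p_n=\min_{k\le n}(N_k-1+U)/k$.
- Step 4. Reject $H_0$ if $p_n\le\alpha$.

The $p$-value $p_n$ remains valid under continuous monitoring. The randomization is that used for smoothed conformal $p$-values (Vovk et al., 2005). Taking $U=1$ gives a conservative, nonrandomized test that still has power one.

## 3 Numerical illustration

Let $x=\alpha\sigma n^{1/2}/|A|$, and let $\Phi$ be the standard normal distribution function. By Theorem 2, the limiting power at sample size $n$ is
$$\mathrm{pr}(UZ^2\le x^2)=2\Phi(x)-1+2x\Phi'(x)-2x^2\{1-\Phi(x)\}.$$
Table 1 evaluates this formula. Its entries are small-$\alpha$ approximations, not simulation results. In the same approximation, the minimal expected sample size is 200.

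**Table 1.** Limiting power (%) for $\alpha=0.05$ and $|A|=\sigma$.

| $n$ | 25 | 100 | 400 | 900 | 1600 |
|---|---|---|---|---|---|
| Power | 34 | 58 | 85 | 95 | 99 |

## Supplementary material

### S1 Two lemmas on finite strings

Write $y_{s:t}=(y_s,\ldots,y_t)$. The *rejection function* of a test is
$$\rho(y_{1:n})=\mathrm{pr}(\tau\le n\mid Y_{1:n}=y_{1:n}),$$
where the probability is over the randomization. It does not decrease when observations are appended. Define
$$T(y_{1:L})=\sum_{s=1}^L\rho(y_{s:L}).$$
Functions of strings are zero on the empty string. For a stationary process,
$$\sum_{n=1}^L\mathrm{pr}(\tau\le n)=E\,T(Y_{1:L}).\tag{5}$$

**Lemma 1.** *If $\tau$ has level $\alpha$ over finite-valued, finitely dependent stationary processes, then $T(y_{1:L})\le\alpha L$ for every string. If $\tau$ has level $\alpha$ under $H_0(\mu,V)$, the same holds whenever $\sum_t(y_t-\mu)^2<LV$.*

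*Proof.* Mark each integer independently with probability $\varepsilon$. Let $D_t$ be the smaller of an integer $K>L$ and the distance from $t$ to the last mark at or before $t$. The process $Y_t=y_{1+(D_t\bmod L)}$ is stationary, finite-valued and $K$-dependent.

For $1\le s\le L$, let $F_s$ be the event that $D_1\equiv s-1\pmod L$, that $D_1\le K-L$, and that $2,\ldots,L$ are unmarked. These events are disjoint, and $Y_{1:L-s+1}=y_{s:L}$ on $F_s$. Hence
$$\alpha\ge\sum_{s=1}^L\mathrm{pr}(F_s)\rho(y_{s:L}).$$
As $K\to\infty$ and then $\varepsilon\to0$, each $\mathrm{pr}(F_s)$ tends to $1/L$. This proves the first claim. In the same limit, $E(Y_1-\mu)^2\to L^{-1}\sum_t(y_t-\mu)^2$, which proves the second. ∎

For a Borel function $\kappa\ge0$, let $\tau[A,\kappa]$ be the rule (1) with $\alpha n$ replaced by $\sum_{t\le n}\kappa(Y_t)$. Denote its rejection function by $\rho^*$. Put $a_t=1_A(y_t)$ and
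$$W(y_{1:L})=\min_{0\le k\le L}\Big\{\sum_{t\le k}a_t+\sum_{k<t\le L}\kappa(y_t)\Big\}.$$
In queueing terms, $W$ is the work completed by a server with arrivals $a_t$ and capacities $\kappa(y_t)$. The next lemma identifies $\rho^*$ with last-come, first-served service.

**Lemma 2.** *For every string, $\rho^*(y_{1:L})=W(y_{1:L})-W(y_{2:L})$. Hence $\sum_{s=1}^L\rho^*(y_{s:L})=W(y_{1:L})$.*

*Proof.* Separating $k=0$ from $k\geq1$ gives
$$W(y_{1:L})=\min\Big\{\sum_{t\le L}\kappa(y_t),\ a_1+W(y_{2:L})\Big\}.\tag{6}$$
Therefore $W(y_{1:L})-W(y_{2:L})=\min(a_1,M)$, where
$$M=\max_{1\le k\le L}\Big\{\sum_{t\le k}\kappa(y_t)-\sum_{2\le t\le k}a_t\Big\}\ge\kappa(y_1)\ge0 .$$
The rule stops by time $L$ exactly when $a_1=1$ and $U\le M$. This event has probability $\min(a_1,M)$. ∎

By (5) and Lemma 2, $L^{-1}\sum_{n\le L}\mathrm{pr}(\tau[A,\kappa]\le n)\le E\kappa(Y_1)$ for every stationary process. Letting $L\to\infty$ gives
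$$\mathrm{pr}(\tau[A,\kappa]<\infty)\le E\kappa(Y_1).\tag{7}$$

### S2 Proof of Proposition 1

(i) Take $\kappa\equiv\alpha$. By the ergodic theorem, $\nu=\lim N_n/n$ exists almost surely, and so $W(Y_{1:L})/L\to\min(\alpha,\nu)$. Divide (5) by $L$, and apply Lemma 2 and bounded convergence.

(ii) The argument is of a standard type in the theory of cocycles; see Schmidt (1977) for $d=1$. Let $P_X$ be the law of $(\nabla^dY_{t+d})_{t\ge1}$. For almost every realization $x$ of this sequence, the empirical measures of its shifts converge weakly to $P_X$. Fix such an $x$ and the corresponding path $y$. Suppose that, for some $M$, the set $\{t:|y_t|\le M\}$ has upper density $\delta>0$.

The empirical measures of the shifts of $(x,y)$ are tight on $\mathbb R^{\mathbb N}\times[-\infty,\infty]^{\mathbb N}$. Along a suitable subsequence they converge to the law of a stationary pair $(X',Y')$ with $X'\sim P_X$ and $\mathrm{pr}(|Y'_1|\le M)\ge\delta$. By Poincaré recurrence, the shift-invariant event $F$ that infinitely many $Y'_t$ are finite has probability at least $\delta$.

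A solution of $\nabla^dy_{t+d}=x_t$ is determined by its values at any $d$ distinct times $t_1,\ldots,t_d$. More precisely, each $y_t$ is a fixed linear function of those values and of finitely many coordinates of $x$. The set of pairs for which the $d$ values are finite and this linear relation fails is open. It has zero empirical measure, and hence zero limiting measure.

There are countably many such relations. Thus, almost surely on $F$, all $Y'_t$ are finite and $\nabla^dY'_{t+d}=X'_t$. Conditionally on $F$ the pair is still stationary. The conditional law of $X'$ is shift-invariant and absolutely continuous with respect to the ergodic law $P_X$, so it equals $P_X$. This contradicts the definition of a unit-root process. ∎

### S3 Proof of Theorem 1

Let $m=\int_{\mathbb R}P_y\,\mathrm dy$. Given the increments, the map $y\mapsto y+X_2$ preserves Lebesgue measure. Since the increments are stationary, $m$ is shift-invariant. Also $Q(\cdot)=m(\cdot\cap\{y_1\in A\})/|A|$. Therefore, for any test,
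$$|A|\sum_{n=1}^LQ(\tau\le n)=\int\sum_{s=1}^La_s\rho(y_{s:L})\,\mathrm dm .\tag{8}$$

Suppose that
$$T(y_{1:L})\le\sum_{t\le L}\kappa(y_t)\quad\text{for all strings}.\tag{9}$$
By Lemma 1, this holds with $\kappa\equiv\alpha$. For each $0\le k\le L$,
$$\sum_{s=1}^La_s\rho(y_{s:L})\le\sum_{s\le k}a_s+T(y_{k+1:L})\le\sum_{s\le k}a_s+\sum_{k<t\le L}\kappa(y_t).$$
Minimize over $k$. By Lemma 2, and since $\rho^*(y_{s:L})=0$ when $a_s=0$,
$$\sum_{s=1}^La_s\rho(y_{s:L})\le W(y_{1:L})=\sum_{s=1}^La_s\rho^*(y_{s:L}).\tag{10}$$
Now (8) gives (2).

Since $E_Q\min(\tau,L+1)=L+1-\sum_{n\le L}Q(\tau\le n)$, inequality (3) holds for each function $\min(\cdot,L)$. For general $h$, the differences $\delta_L=h(L)-h(L-1)$ decrease to some $\delta_\infty\ge0$. With the convention $0\cdot\infty=0$,
$$h(n)=h(0)+\delta_\infty n+\sum_{L\ge1}(\delta_L-\delta_{L+1})\min(n,L)\qquad(n=1,2,\ldots,\infty).$$
This proves (3).

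If equality holds in (2) for all $L$, then it holds in (10) $m$-almost everywhere. By shift invariance, it also holds for the string $y_{2:L}$. Subtraction gives $a_1\rho(y_{1:L})=a_1\rho^*(y_{1:L})$ almost everywhere, which is the uniqueness claim.

For $d\ge2$, let $m$ give Lebesgue measure to $y_{1:d}$, independently of the $d$th differences. Given these differences, $y_{1:d}\mapsto y_{2:d+1}$ is affine with determinant $\pm1$, so $m$ is again shift-invariant. Put $a_t=1_A(y_{t:t+d-1})$. Apply Lemma 1 to the scalar strings and Lemma 2 to the strings of vectors. Then (8) and (10) give (2) and (3) as before. ∎

### S4 Proof of Theorem 2

Write $S_t=Y_t-Y_1$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 3.** *Assume Condition 1, and fix an integer $p\geq1$ and $K>0$. For $1=t_0\le t_1\le\cdots\le t_p$ and $|v_i|\le K$,*
$$\Big|E\exp\Big\{\mathrm i\sum_{i=1}^pv_i(S_{t_i}-S_{t_{i-1}})\Big\}\Big|\le C\exp\Big\{-c\sum_{i=1}^p(t_i-t_{i-1})v_i^2\Big\}.\tag{11}$$
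*Moreover, uniformly in $y$, in $R\ge1$ and in intervals $I$ of length at most $2R$,*
$$P_y(Y_t\in I)\le CRt^{-1/2},\qquad E_y\Big\{\sum_{t\le n}1_I(Y_t)\Big\}^p\le C(Rn^{1/2})^p.\tag{12}$$

*Proof.* Let $\theta_t=v_i$ for $t_{i-1}<t\le t_i$, and $\theta_t=0$ otherwise. Then $\sum_t\theta_tX_t=\sum_r\beta_r\epsilon_r$, where $\beta_r=\sum_j\psi_j\theta_{r+j}$. Since $\theta$ has at most $p+1$ jumps,
$$\|\beta-\bar\psi\theta\|_2\le\sum_j|\psi_j|\,\|\theta_{\cdot+j}-\theta\|_2\le2K\sum_j|\psi_j|\{(p+1)j\}^{1/2}\le C .$$
Thus $\|\beta\|_2^2\ge\bar\psi^2\|\theta\|_2^2/2-C$. The $\beta_r$ lie in a fixed compact interval, on which Condition 1 gives $|E\exp(\mathrm iu\epsilon_t)|\le\exp(-cu^2)$. This proves (11).

If all the $Y_{t_i}$ lie in $I$, then each $S_{t_i}-S_{t_{i-1}}$ is within $2R$ of a constant. Use (11) together with the Fejér kernel bound
$$1(|z|\le2R)\le C\int_{-1}^1(1-|u|)e^{\mathrm iuz/R}\,\mathrm du .$$
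The probability of this event is then at most $C\prod_iR(1+t_i-t_{i-1})^{-1/2}$. Taking $p=1$ gives the first bound in (12), and summing over the times gives the second. ∎

Rescale so that $\sigma=1$, and put $b=|A|/\alpha$. Let $B$ be standard Brownian motion, and let $\ell(s)$ be its occupation density at zero up to time $s$.

*Step 1: convergence to local time.* We show that under $P_{y_b}$, for any choice of $y_b\in A$,
$$\ell_b(s):=N_{\lfloor b^2s\rfloor}/(b|A|)\to\ell(s)\tag{13}$$
in distribution, locally uniformly in $s$, as $b\to\infty$. Results of this type are due to Jeganathan (2004) and Wang & Phillips (2009). We include a proof under Condition 1.

Let $f(z)=(2\pi)^{-1}\int_{-K}^K\hat f(v)e^{\mathrm ivz}\,\mathrm dv$ be integrable, with $\hat f$ continuous. Then
$$\frac1b\sum_{t\le b^2s}f(Y_t)=\frac1{2\pi}\int_{|\theta|\le Kb}\hat f(\theta/b)\,e^{\mathrm i\theta y_b/b}\,\frac1{b^2}\sum_{t\le b^2s}e^{\mathrm i\theta S_t/b}\,\mathrm d\theta .$$
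By (11), the part with $|\theta|>R$ has second moment at most
$$\frac C{b^4}\sum_{t\le t'\le b^2s}\iint_{R<|\theta|,|\theta'|\le Kb}\exp\Big\{-\frac{ct(\theta-\theta')^2+c(t'-t)\theta'^2}{b^2}\Big\}\mathrm d\theta\,\mathrm d\theta'\le\frac{Cs^{1/2}}R .$$
Here the $\theta$-integral is at most $Cbt^{-1/2}$, and the sum over $t'$ is at most $Cb^2/\theta'^2$.

Under Condition 1, $b^{-1}S_{\lceil b^2\cdot\rceil}$ converges weakly to $B$ (Phillips & Solo, 1992). The part with $|\theta|\le R$ therefore converges in distribution to
$$\frac{\hat f(0)}{2\pi}\int_{-R}^R\int_0^se^{\mathrm i\theta B(u)}\,\mathrm du\,\mathrm d\theta .$$
As $R\to\infty$, this tends to $\ell(s)\int f$ by Fourier inversion, because the occupation density is Hölder continuous with compact support. The convergence is joint in finitely many $s$ and $f$.

For every $\varepsilon>0$ there are functions $f_-\le1_A\le f_+$ of the above form with $\int(f_+-f_-)<\varepsilon$, namely the Beurling–Selberg functions (Vaaler, 1985). Hence the finite-dimensional distributions in (13) converge. Monotonicity of $\ell_b$ and continuity of $\ell$ give (13).

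*Step 2: the limiting crossing probability.* The inverse $\eta$ of $\ell$ is a subordinator without drift, and $\eta(r)$ is distributed as $r^2/Z^2$. For such a subordinator, the ballot theorem of Takács (1967) states that
$$\mathrm{pr}\{\eta(u)\le u\text{ for all }u\le r\}=E\{1-\eta(r)/r\}_+ .$$
Consequently,
$$G(r):=\mathrm{pr}\{\ell(s)\ge s\text{ for all }s\le r\}=E(1-r/Z^2)_+=\mathrm{pr}(UZ^2>r).$$
By Brownian scaling, $\mathrm{pr}\{\ell(s)\ge\gamma s\text{ for all }s\le r\}=G(\gamma^2r)$ for $\gamma>0$.

*Step 3: the upper bound.* If $Y_1\in A$ and $\tau_A>n$, then $N_k>\alpha k$ for $1\le k\le n$. Thus $\tau_A>b^2r$ implies $\ell_b(s)\ge s-b^{-2}$ on $[0,r]$. By (13),
$$\limsup_{b\to\infty}\ \sup_{y\in A}P_y(\tau_A>b^2r)\le G(r).\tag{14}$$
Markov's inequality and (12) with $p=3$ bound the same probabilities by $Cr^{-3/2}$ for $r,b\ge1$. Integrating over $r$ gives
$$\limsup_{b\to\infty}\ b^{-2}\sup_{y\in A}E_y\tau_A\le E(UZ^2)=1/2.\tag{15}$$

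*Step 4: the lower bound.* We have $W(y_{1:2n})\le2\alpha n$, and $W$ vanishes unless the string visits $A$. By (8) and Lemma 2,
$$n|A|\,Q(\tau_A\le n)\le\int W(y_{1:2n})\,\mathrm dm\le2\alpha n\Big(|A|+2E\max_{t\le2n}|S_t|\Big).$$
The inequalities of Minkowski and Doob give $E\max_{t\le2n}|S_t|\le Cn^{1/2}$. Hence $Q(\tau_A\le\varepsilon b^2)\le2\alpha+C\varepsilon^{1/2}$.

The rule does not stop in $[\varepsilon b^2,rb^2]$ if $\ell_b(s)>s+1/(b|A|)$ throughout $[\varepsilon,r]$. By (13) and Fatou's lemma, for every $\gamma>1$,
$$\liminf_{b\to\infty}Q(\tau_A>b^2r)\ge G(\gamma^2r)-C\varepsilon^{1/2}.$$
Let $\varepsilon\downarrow0$ and $\gamma\downarrow1$. Together with (14), this proves (i), and so $\liminf b^{-2}E_Q\tau_A\ge1/2$.

Finally, Theorem 1 gives
$$E_Q\tau_A=\inf_\tau E_Q\tau\le\inf_\tau\sup_{y\in A}E_y\tau\le\sup_{y\in A}E_y\tau_A .$$
Part (ii) now follows from (15). ∎

### S5 Proof of Theorem 3

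Let $\varphi$ be the critical function of a level-$\alpha$ test based on $n$ observations. Take $\kappa\equiv\alpha$, and write $\varphi_s=\varphi(y_{s:s+n-1})$ and $\rho_s^*=\rho^*(y_{s:s+n-1})$.

(i) Inequality (2) gives $(L-n+1)E_Q\varphi\le LQ(\tau_A\le L)$, which is the second claim.

For the first, let $\mathcal D=\{s\le L:a_s=1,\ \rho_s^*<1\}$. For the other $s\le L$ we have $a_s\varphi_s\le\rho_s^*$. Split the union of the windows $\{s,\ldots,s+n-1\}$, $s\in\mathcal D$, into maximal integer intervals $I$. By Lemma 1,
$$\sum_{s\in\mathcal D\cap I}\varphi_s\le\alpha\,\#I .$$

Put $e(r,t)=\rho^*(y_{r:t})-\rho^*(y_{r:t-1})\ge0$. Each $t\in I$ lies in the window of some $s\in\mathcal D\cap I$. Throughout that window $\rho^*(y_{s:u})<1=a_s$, so (6) and Lemma 2 give $W(y_{s:u})=\alpha(u-s+1)$. Hence
$$\sum_{r=s}^te(r,t)=W(y_{s:t})-W(y_{s:t-1})=\alpha .$$
Every $r$ in this sum lies in $I$ and satisfies $0\le t-r<n$. Summing over $t\in I$ yields $\alpha\,\#I\le\sum_{r\in I}\rho_r^*$. Altogether,
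$$\sum_{s\le L}a_s\varphi_s\le2\sum_{s\le L+n-1}\rho^*_s .$$
Integrate with respect to $m$, divide by $L|A|$ and let $L\to\infty$.

(ii) By Condition 2, there is a $\delta\in(0,1]$ with the following property. Given $Y_{1:k}$ with $Y_k\in A$, the conditional law of $(Y_{k+1},Y_{k+2},\ldots)$ is at least $\delta Q$. For $u\in[0,1]$, put
$$q_k(u)=\delta\,Q(Y_k\in A,\ N_k\ge uk).$$
Then $\delta^k\le q_k(u)\le1$, and
$$q_{k+l}\Big(\frac{ku+lv}{k+l}\Big)\ge q_k(u)q_l(v).\tag{16}$$
By Fekete's lemma, $\Lambda(u)=-\lim k^{-1}\log q_k(u)$ exists. It is bounded and midpoint convex, and hence continuous on $(0,1)$.

A random walk with mean zero is recurrent (Chung & Fuchs, 1951). Also $Q(Y_k\in A)\ge\mathrm{pr}(|S_k|\le|A|/2)/2$. Thus $\sum_kq_k(0)=\infty$, and so $\Lambda(0)=0$.

The concentration function of $S_t$ tends to zero. We can therefore choose $k$ so that, from any position, the expected number of visits to $A$ in the next $k$ steps is at most $\alpha k/2$. The Azuma–Hoeffding inequality, applied to successive blocks of $k$ steps, gives $\Lambda(\alpha)>0$.

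*Upper bound.* Under $Q$, the event $\tau_A>n$ implies $N_n\ge\alpha n$. Decompose according to the last visit to $A$ by time $n$, and use (16):
$$Q(\tau_A>n)\le\sum_{j\le n}Q(Y_j\in A,\ N_j\ge\alpha n)\le\frac{n\,q_n(\alpha)}{\delta\min_{k\le n}q_k(0)}=e^{-n\Lambda(\alpha)+o(n)}.$$

*Lower bound.* Fix $u\in(\alpha,1)$ and $k\geq1$. Let $P'$ be the law of a concatenation of independent blocks, each distributed as $Y_{1:k}$ under $Q(\cdot\mid Y_k\in A,N_k\ge uk)$. By Lemma 1, $P'$-almost surely, for every $r\ge1$,
$$\sum_{s\le rk}a_s(1-\varphi_s)\ge urk-\alpha(rk+n-1).$$
The law $P'$ is invariant under shifts by $k$. Taking expectations, dividing by $r$ and letting $r\to\infty$ gives
$$E_{P'}\sum_{s\le k}a_s(1-\varphi_s)\ge(u-\alpha)k .$$
The sum depends only on the first $H=\lceil n/k\rceil+1$ blocks. On those coordinates, the defining property of $\delta$ gives $Q\ge q_k(u)^HP'$. Moreover, by shift invariance of $m$,
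$$E_Q\{a_s(1-\varphi_s)\}\le|A|^{-1}\int a_s(1-\varphi_s)\,\mathrm dm=1-E_Q\varphi .$$
Since $\varphi$ was arbitrary,
$$1-\pi_n\ge(u-\alpha)\,q_k(u)^{\lceil n/k\rceil+1}.$$
Letting $n\to\infty$, then $k\to\infty$, then $u\downarrow\alpha$ gives $\liminf n^{-1}\log(1-\pi_n)\ge-\Lambda(\alpha)$. The inequality $1-\pi_n\le Q(\tau_A>n)$ completes the proof. ∎

### S6 Proofs of Proposition 2 and Theorem 4

The rejection function of a location-invariant test depends only on the increments. For such a test, (5) therefore holds for every process with stationary increments. Lemma 1 then gives $\sum_{n\le L}\mathrm{pr}(\tau\le n)\le\alpha L$ for all $L$, which proves Proposition 2.

For Theorem 4, let $g(y)=(y-\mu)^2/V$ and $\kappa=\alpha-\lambda+\lambda g$. Then $\tau_{A,\lambda}=\tau[A,\kappa]$, which has level $\alpha$ by (7).

Now let $\tau$ have level $\alpha$ under $H_0(\mu,V)$. For a string $x=y_{1:L}$, put
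$$\Delta(x)=T(x)-\alpha L,\qquad\Gamma(x)=\sum_{t\le L}\{g(y_t)-1\}.$$
Under concatenation, $\Gamma$ is additive. Also $\Delta$ is superadditive, because $\rho$ is monotone. By Lemma 1, $\Gamma(x)<0$ implies $\Delta(x)\le0$. Define
$$\lambda=\inf\{\Delta(x)/\Gamma(x):\Gamma(x)<0\}\ge0 .$$
The string consisting of the single value $\mu$ shows that $\lambda\le\alpha$.

We claim that $\Delta(z)\le\lambda\Gamma(z)$ for every string $z$. This is immediate if $\Gamma(z)<0$. Otherwise, take $x$ with $\Gamma(x)<0$ and positive integers $i,j$ with $j/i>\Gamma(z)/|\Gamma(x)|$. The concatenation of $i$ copies of $z$ and $j$ copies of $x$ has $\Gamma<0$. Hence $i\Delta(z)+j\Delta(x)\le0$. Letting $j/i$ decrease to its lower limit gives $\Delta(z)\le\Gamma(z)\Delta(x)/\Gamma(x)$. Taking the infimum over $x$ proves the claim.

The claim is exactly (9) for this $\kappa$, so the argument of §S3 proves (i).

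If $\tau$ is location-invariant, translate the string to have mean $\mu$ before applying (9). This gives $T(Y_{1:L})\le L\{\alpha-\lambda+\lambda\hat\gamma_L(0)/V\}$. Since also $T(Y_{1:L})\le L$, part (ii) follows from (5). ∎

### S7 Proof of Theorem 5

Let $A_j=\{y:J(y)=j\}$. The rejection function of $\tau^\circ$ is the sum of those of the rules $\tau[A_j,\kappa_j]$. Since $\sum_{i\in\mathbb Z}w_i<1$, we have $\sum_j\kappa_j\le\alpha$, and (7) gives the level. Each $A_j$ is bounded and $\kappa_j\ge\alpha w_j/2$, so Proposition 1(ii) gives power one.

For the last claim, put $R=1+|y|$, $j=J(y)$ and $n=\lceil(KR/\alpha)^2\rceil$. Then $KR/\alpha\le n^{1/2}\le2KR/\alpha$. Call $t\in(n/2,n]$ *good* if
$$n^{1/2}/K\le1+|Y_t|\le Kn^{1/2}.$$
By (12) and the bound $E_y(1+|Y_t|)\le Cn^{1/2}$, each such $t$ fails to be good with probability at most $C/K$. By Markov's inequality, at least $n/4$ times are good, except with probability at most $C/K$.

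At a good time, $\alpha(1+|Y_t|)/R\in[1,2K^2]$, so $|J(Y_t)-j-k_\alpha|\le C\log K$. When at least $n/4$ times are good, the right-hand side of (4) is therefore at least
$$c\alpha n/(\log K)^2\ge cKRn^{1/2}/(\log K)^2 .$$
Since $A_j\subset[-2R,2R]$, the left-hand side of (4) has mean at most $CRn^{1/2}$, by (12). A further application of Markov's inequality completes the proof. ∎
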